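\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{mec}{Mechanism}
\newtheorem{exmp}{Example}
\newcommand{\U}{\mathsf{U}}
\newcommand{\V}{\mathsf{V}}
\newcommand{\Wel}{\mathrm{Wel}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{The Price of One Private Bit:\\ Tight Bounds for Universally Truthful Mechanisms with Mixed Bidders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Advertising platforms serve both \emph{utility maximizers}, who seek profit, and \emph{value maximizers}, who seek clicks subject to a return-on-investment (ROI) constraint. If each bidder's class is public, optimal welfare is truthfully attainable in every single-parameter environment. If classes are private, Lv et al.\ (AAAI 2023) showed that position auctions lose only a constant factor. We determine the worst-case loss over all single-parameter environments, for individually rational mechanisms that never pay the bidders. For deterministic truthful mechanisms it is unbounded, already with three bidders. For universally truthful randomized mechanisms with $n$ bidders it is $n/2+O(\sqrt n)$, with a lower bound of $n/2$. The upper bound comes from a mechanism that listens to at most two random bidders. The lower bounds hold in a position auction with steeply decreasing click-through rates, in which the ads must appear together and in a fixed cyclic order. They hold even on inputs where every bidder is a utility maximizer, and also when value maximizers are replaced by profit maximizers with an arbitrarily small required return.
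\end{abstract}

\section{Introduction}

Suppose that each advertiser has a private value per click, and that the platform knows how many clicks each possible page gives to each advertiser. For classical bidders, truthful welfare maximization is then a solved problem. The Vickrey--Clarke--Groves (VCG) mechanism \cite{vickrey,clarke,groves} selects the best page, whatever the layout rules are and however the ads affect one another.

VCG is designed for the \emph{utility maximizer} (UM), whose objective is value minus payment. Auto-bidding has drawn attention to a second model, the \emph{value maximizer} (VM), who wants as many clicks as she can get at an acceptable price per click. This model is just as tractable. Wilkens et al.\ \cite{wcn,wcnt} showed that a generalization of the generalized second price (GSP) auction is truthful and optimal for VMs in every single-parameter environment.

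A platform, however, faces both classes and cannot tell them apart. Lv et al.\ \cite{lv} formalized this by making the class part of a bidder's private type. For position auctions they designed a truthful mechanism, MPR, that combines VCG with GSP and has approximation ratio at most $2$. They also proved a lower bound of $5/4$ for mechanisms that agree with VCG and GSP on pure populations. MPR sets a price for each slot, and it relies on the freedom to give any slot to any bidder. Neither of the mechanisms it combines needs that freedom. So we ask: \emph{is there a counterpart of VCG for mixed bidders, that is, a truthful mechanism with good welfare in every single-parameter environment?}

We show that there is not, and we find the best possible guarantee. Throughout, mechanisms are individually rational and payments are nonnegative.
\begin{itemize}
\item For every $n\ge3$ and every $R$, there is an environment with $n$ bidders in which no deterministic truthful mechanism has approximation ratio $R$ (Theorem~\ref{thm:lower}).
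\item For universally truthful mechanisms, which are lotteries over deterministic truthful ones, no ratio below $n/2$ holds in all environments (Theorem~\ref{thm:lower}). A ratio of $n/2+O(\sqrt n)$ does (Theorem~\ref{thm:upper}).
\item For every $\epsilon>0$, both lower bounds persist if VMs are replaced by profit maximizers who require a return of at least $\epsilon$ on their spending (Corollary~\ref{cor:roi}).
\end{itemize}
For comparison, choosing the favorite outcome of a random bidder gives ratio $n$ and uses no bids at all. Thus, once each bidder holds one extra private bit, bids and money improve the worst-case ratio of random dictatorship by only a factor of two. The lower bounds assume neither anonymity, nor agreement with VCG or GSP, nor any limit on computation.

Our hard environment is a \emph{carousel}. It is a position auction in which the ads have a fixed cyclic order, so the platform only chooses which ad comes first, or shows nothing. Its click-through rates decrease very steeply, and an individual ad cannot be removed from the page. We make no lower-bound claim for environments where bidders can be excluded one by one, or for mechanisms that are truthful only in expectation.

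The proof rests on two formulas for the utility of a UM. One is Myerson's integral of her own allocation curve. The other involves the allocation curve she would face as a VM. We ask how this utility changes when a \emph{second} bidder switches class. In a carousel, if the mechanism lets the first bidder overrule the second, one formula says that the change is substantial and the other says that it is negligible. We then build a sequence of profiles along which a mechanism that avoids this contradiction can put the highest bidder on top only about twice in every $n$ steps.

\section{The Model}

An \emph{environment} consists of $n$ bidders, a finite set $O$ of outcomes, and a public click-through rate (CTR) $x_i(o)\in[0,1]$ for each bidder $i$ and outcome $o$. Each bidder has positive CTR in at least one outcome. Position auctions are the special case in which $O$ contains all assignments of bidders to slots.

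Bidder $i$ has a private value $v_i>0$ per click and a private \emph{class}, UM or VM. The two together form her \emph{type} $\theta_i$. We write $v^\U$ and $v^\V$ for the UM type and the VM type with value $v$. A deterministic mechanism maps a reported profile $\theta$ to an outcome $f(\theta)$ and total payments $P_i(\theta)\ge0$. It may depend on the environment in any way.

\begin{defi}[Individual Rationality, IR]
A mechanism is IR if $P_i(\theta)\le v_ix_i(f(\theta))$ for all $i$ and $\theta$.
\end{defi}

\begin{defi}[Incentive Compatibility, IC]
Fix a bidder with value $v$ and the reports of the others. Let the true report give her CTR $x$ and payment $P$. Let another report, of either class, give her $x'$ and $P'$. A mechanism is IC if the following always hold.
\begin{itemize}
\item[(U)] If she is a UM, then $vx-P\ge vx'-P'$.
\item[(V1)] If she is a VM and $P'<vx'$, then $x\ge x'$.
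\item[(V2)] If she is a VM and $x'=x$, then $P\le P'$.
\end{itemize}
\end{defi}

The strict inequality in (V1) lets the mechanism break the tie when a VM's value equals a price exactly. GSP itself needs such a convention \cite{wcnt}, and Lv et al.\ avoid ties by assuming distinct values. The convention only makes a lower bound stronger. Our lower bounds also do not use (V2).

A deterministic mechanism is \emph{truthful} if it is IR and IC. A randomized mechanism is \emph{universally truthful} if it draws a deterministic truthful mechanism independently of the reports \cite{nr}. This notion needs no assumption about how a VM evaluates lotteries.

\begin{defi}[Liquid Social Welfare, LSW]
The LSW of an outcome $o$ is $\Wel(o)=\sum_iv_ix_i(o)$, and $\OPT=\max_o\Wel(o)$. A mechanism has \emph{approximation ratio} $R$ if its expected LSW is at least $\OPT/R$ on every profile.
\end{defi}

This is the objective of \cite{lv}. When all bidders are UMs, it is the usual social welfare.

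\section{Warming Up: Public Classes}

If the platform knows the classes, nothing is lost. The following observation combines known results and serves as our baseline.

\begin{thm}\label{thm:public}
With public classes, every environment has a deterministic truthful mechanism with optimal LSW.
\end{thm}

\begin{proof}
Choose an outcome of maximum LSW, breaking ties by a fixed order. Charge each UM her VCG payment, which is nonnegative, IR and IC. Charge each VM, per click, the infimum of the bids that give her the same CTR, as in \cite[Corollary 3.2]{wcnt}. This price is at most her value, and given the other reports it depends only on her CTR. Her CTR is nondecreasing in her bid, so any higher CTR costs at least her value per click.
\end{proof}

Every loss in the next section is therefore caused by the privacy of the class.

\section{Private Classes}

We first give a mechanism for arbitrary environments. We then derive restrictions that all truthful mechanisms obey, and use them to show that our mechanism is asymptotically optimal.

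\subsection{A Mechanism for Arbitrary Environments}

For each bidder $i$, fix an outcome $o_i$ that maximizes $x_i$. A \emph{duel} between bidders $i$ and $j$ is a second-price auction for the choice between $o_i$ and $o_j$. The bid of $i$ is the most she would pay to replace $o_j$ by $o_i$:
\[
b_i=\begin{cases}
v_i\,x_i(o_i)&\text{if $i$ is a VM and }x_i(o_i)>x_i(o_j),\\
v_i\,\bigl(x_i(o_i)-x_i(o_j)\bigr)&\text{otherwise.}
\end{cases}
\]
The bid $b_j$ is defined symmetrically. The higher bidder, with ties broken by index, gets her favorite outcome and pays the other bid. Nobody else pays.

For a lottery $\mu$ over $O$, let $x_i(\mu)$ be the expected CTR of bidder $i$. Let $\mu^*$ maximize $\prod_ix_i(\mu)$. This is the proportionally fair lottery \cite{kelly}, and it does not depend on the reports.

\begin{mec}[Random Duel]
For $n\ge3$, let $\delta=\sqrt{2/n}$.
\begin{itemize}
\item With probability $1-\delta$, run a duel between a uniformly random pair of bidders.
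\item With probability $\delta$, draw an outcome from $\mu^*$ and charge nothing.
\end{itemize}
\end{mec}

It may seem wasteful to listen to only two bidders. The following environment shows what goes wrong with three. It will also be our hard instance.

\begin{defi}[Carousel]
The bidders are the residues modulo $n$. There are $n$ slots, numbered from the top, with CTRs $1=y_0>y_1>\dots>y_{n-1}>0$. \emph{Page} $k$ shows bidders $k,k+1,\dots,k+n-1$ from top to bottom, so that $x_i(k)=y_{(i-k)\bmod n}$. The outcomes are the $n$ pages and an outcome $\emptyset$ in which every CTR is zero.
\end{defi}

\begin{exmp}
Take a carousel with CTRs $1$, $0.2$ and $0.01$, and three UMs of value $10$. In a duel between $k$ and $k+1$, bidder $k$ falls to the last slot if she loses, so she bids $9.9$. Bidder $k+1$ falls only to the middle slot, so she bids $8$. Hence $0$ beats $1$, $1$ beats $2$, and $2$ beats $0$. A VM of value $10$ would bid $10$ against either opponent. The exchange rate between the two classes depends on the opponent, and the duels do not combine into a ranking.
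\end{exmp}

\subsection{Game Theoretical Properties}

\begin{thm}
Random Duel is universally truthful.
\end{thm}

\begin{proof}
A bidder outside the duel has no influence and pays nothing. A bidder $i$ in the duel gets either $o_j$ for free or $o_i$ at price $b_j$. She gets the latter if $b_i>b_j$, and only if $b_i\ge b_j$. Since $b_i\le v_ix_i(o_i)$, IR holds. By the definition of $b_i$, this choice satisfies (U) for a UM. It satisfies (V1) and (V2) for a VM with $x_i(o_i)>x_i(o_j)$. A VM with $x_i(o_i)=x_i(o_j)$ cannot change her CTR, and she pays zero when truthful.
\end{proof}

We now consider arbitrary truthful mechanisms. Parts (a) and (c) of the next lemma are the two formulas mentioned in the introduction. We write $|\cdot|$ for the length of a subset of the real line.

\begin{lem}\label{lem:one}
Fix a deterministic truthful mechanism in any environment, a bidder, and the reports of the others. Let $\alpha(v)$ and $\beta(v)$ be her CTRs when she reports $v^\U$ and $v^\V$. Let $u(v)$ be her utility as a truthful UM of value $v$. Then:
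\begin{itemize}
\item[(a)] $\alpha$ and $\beta$ are nondecreasing, and $u(v)=\int_0^v\alpha(t)\,dt$;
\item[(b)] $u(v)\ge(v-w)\beta(w)$ whenever $0<w\le v$;
\item[(c)] $u(v)=\alpha(v)\cdot\bigl|\{w\in(0,v]:\beta(w)\ge\alpha(v)\}\bigr|$;
\item[(d)] $\beta(v)\ge\alpha(v)$ for all $v$, with at most one exception.
\end{itemize}
\end{lem}

\begin{proof}
(a) IR and nonnegative payments give $0\le u(v)\le v$, so $u(v)\to0$ as $v\to0$. The claims about $\alpha$ and $u$ are then Myerson's lemma \cite{myerson}. If $w<w'$ and $\beta(w)>0$, the report $w^\V$ costs at most $w\beta(w)<w'\beta(w)$. So (V1) gives $\beta(w')\ge\beta(w)$.

(b) The UM could report $w^\V$, receive $\beta(w)$, and pay at most $w\beta(w)$.

(c) Every $w$ in the displayed set satisfies $u(v)\ge(v-w)\alpha(v)$ by (b). So $u(v)$ is at least the right-hand side, which settles the case $u(v)=0$. If $u(v)>0$, the UM pays $p=v-u(v)/\alpha(v)\in[0,v)$ per click. By (V1), the set contains $(p,v]$, and this gives the reverse inequality.

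(d) We have just seen that $\beta(v)\ge\alpha(v)$ when $u(v)>0$. An exception must therefore have $u(v)=0<\alpha(v)$. By (a), $u$ is then positive at all larger values.
\end{proof}

From here on, the CTRs of the carousel are determined by two parameters $a,\eta\in(0,1/3]$:
\begin{equation}\label{eq:ctr}
y_0=1,\qquad y_1=a,\qquad y_e=\eta\,y_{e-1}^3\quad(2\le e\le n-1).
\end{equation}
Bidder $k$ ranks the $n+1$ outcomes strictly by her CTR:
\[
k\ \succ_k\ k-1\ \succ_k\ \cdots\ \succ_k\ k+2\ \succ_k\ k+1\ \succ_k\ \emptyset .
\]
Since her CTR determines the outcome, Lemma~\ref{lem:one}(a) gives the following property.

\medskip\noindent\textbf{Monotonicity.} If a bidder raises her value and keeps her class, the outcome stays the same or moves up in her ranking. In particular, an outcome chosen at two of her values is chosen at all values in between, and raising values never turns a page into $\emptyset$.
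\medskip

The next lemma is the core of the lower bound. Suppose that bidder $j$ can obtain the top slot by raising her value. The lemma describes when another bidder $i$ is unable to take that slot away by raising hers.

Let $i=j+d$ with $1\le d<n/2$, and split the pages into
\[
I=\{j+1,\dots,j+d\}\qquad\text{and}\qquad J=\{j,j-1,\dots,j-(n-d-1)\}.
\]
Bidder $i$ ranks all of $I$ above all of $J$, and bidder $j$ does the opposite. Within $J$ \emph{the two bidders agree}, and both put page $j$ first.

\begin{lem}[No overruling]\label{lem:two}
Let $s_0,t_0\ge1$, $2s_0<s_1\le H$ and $2t_0<t_1\le H$. Consider the carousel \eqref{eq:ctr} with $n\ge3$ and $\eta\le1/(16nH^2)$. Fix a deterministic truthful mechanism and the reports of all bidders other than $i$ and $j$, and write $g(\theta_i,\theta_j)$ for the outcome. The following three statements cannot all hold.
\begin{itemize}
\item[(A)] There is a page $c\in J\setminus\{j\}$ with $g(t^\U,s^\U)=c$ for all $t\in\{t_0,2t_0\}$ and $s\in\{s_0,2s_0\}$.
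\item[(B)] $g(t^\U,s_1^\U)=j$ for both $t\in\{t_0,2t_0\}$.
\item[(C)] $g(t_1^\U,s_1^\U)\in I$.
\end{itemize}
\end{lem}

\begin{proof}
Suppose that they all hold. Let $y=y_{n-d-1}$ be the smallest CTR of bidder $j$ on $J$. Since $d\le n-d-1$, we have $y_d\ge y$. Put
\[
\rho=\eta y^2,\qquad\gamma=2\rho H,\qquad G=\{s_0,\,s_0+\gamma,\,s_0+2\gamma,\dots\}\cap[s_0,s_1].
\]
On the pages of $I$, bidder $j$ occupies the slots $e\ge n-d\ge2$, and for these $y_e/y_{e-1}=\eta y_{e-1}^2\le\rho$. Hence
\begin{equation}\label{eq:gap}
x_j(o)\le\rho\,x_j(o')\qquad\text{whenever }o\notin J\text{ and }o'\succ_jo .
\end{equation}
Let $\Phi(\theta_j)$ be the utility of bidder $i$ as a truthful UM of value $t_1$ when $j$ reports $\theta_j$. We will obtain incompatible bounds on
\[
D=\sum_{s\in G}\bigl(\Phi(s^\V)-\Phi(s^\U)\bigr).
\]

\emph{Step 1: outside $J$, the class of $j$ rarely matters.}
Call $s\in G$ \emph{regular for} $\theta_i$ if one of the following holds:
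\begin{itemize}
\item $g(\theta_i,s^\V)=g(\theta_i,s^\U)$;
\item both outcomes lie in $J$, and $g(\theta_i,s^\V)\succ_jg(\theta_i,s^\U)$.
\end{itemize}
We claim that for every type $\theta_i$, at most $n$ points of $G$ are irregular.

Apply Lemma~\ref{lem:one} to bidder $j$. Discard the possible exception in part (d). For each of the $d+1$ outcomes $o\notin J$, also discard the largest $s\in G$ with $g(\theta_i,s^\U)=o$, if there is one. This removes at most $d+2\le n$ points. Take a remaining point $s$ and let $o=g(\theta_i,s^\U)$. By part (d), $g(\theta_i,s^\V)\succeq_jo$. If $o\in J$, this already makes $s$ regular. If $o\notin J$, then $s+\gamma\in G$, and by monotonicity the report $(s+\gamma)^\U$ also yields $o$. Part (b) gives
\[
\gamma\,\beta(s)\le u(s+\gamma)\le H\,x_j(o),
\]
that is, $2\rho\,\beta(s)\le x_j(o)$. By \eqref{eq:gap}, the outcome $g(\theta_i,s^\V)$ cannot be strictly better than $o$ for bidder $j$. So it equals $o$, and the claim follows.

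\emph{Step 2: an upper bound on $D$.}
For every $s\in G$ we have $g(t_1^\U,s^\U)\in I$. Indeed, by (C) and monotonicity this outcome lies in $I\cup\{\emptyset\}$, and by (A) and monotonicity it is not $\emptyset$.

At most $n$ points are irregular for $t_1^\U$, and each contributes at most $H$ to $D$. At any other point $s$, the outcomes $g(t_1^\U,s^\V)$ and $g(t_1^\U,s^\U)$ are the same page $o\in I$. Lemma~\ref{lem:one}(c), applied to bidder $i$, then gives
\[
\Phi(\theta_j)=x_i(o)\cdot\bigl|\{w\in(0,t_1]:g(w^\V,\theta_j)\succeq_io\}\bigr|\qquad\text{for }\theta_j\in\{s^\U,s^\V\}.
\]
Bidder $i$ ranks all of $J$ below $o$. So if $s$ is regular for $w^\V$, then $w$ lies in both of these sets or in neither. Therefore
\[
\Phi(s^\V)-\Phi(s^\U)\le\bigl|\{w\in(0,t_1]:s\text{ is irregular for }w^\V\}\bigr| .
\]
The set on the right is a finite union of intervals, by monotonicity. By Step 1, each $w$ belongs to at most $n$ of these sets, so their lengths sum to at most $nH$. Altogether,
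\begin{equation}\label{eq:up}
D\le2nH .
\end{equation}

\emph{Step 3: a lower bound on $D$.}
Lemma~\ref{lem:one}(a), applied to bidder $i$, gives
\begin{equation}\label{eq:int}
D=\int_0^{t_1}\sum_{s\in G}\Bigl(x_i\bigl(g(t^\U,s^\V)\bigr)-x_i\bigl(g(t^\U,s^\U)\bigr)\Bigr)\,dt .
\end{equation}
For each $t$, the points that are irregular for $t^\U$ contribute at least $-n$ to the sum. Every regular point contributes a nonnegative amount, because $i$ and $j$ agree on $J$.

Now fix $t\in[t_0,2t_0]$, and let $\alpha$ and $u$ refer to bidder $j$ facing the report $t^\U$. By (A), (B) and monotonicity, $g(t^\U,s^\U)=c$ for all $s\in[s_0,2s_0]$, and $g(t^\U,s_1^\U)=j$. So the threshold $\sigma=\inf\{s:g(t^\U,s^\U)=j\}$ lies in $[2s_0,s_1]$. The report $s_1^\U$ gives bidder $j$ a CTR of $1$ for the payment
\[
s_1-u(s_1)=\sigma-\int_0^\sigma\alpha(s)\,ds\le\sigma-s_0\,x_j(c)\le\sigma-y .
\]
Consider any $s\in(\sigma-y,\sigma)\subseteq[s_0,s_1]$. By (V1), the report $s^\V$ yields page $j$. The report $s^\U$ yields a page of $J\setminus\{j\}$. This interval contains at least $y/\gamma-1$ points of $G$. Each of them is regular, and each contributes at least $y_d-y_{d+1}\ge y/2$ to the sum in \eqref{eq:int}.

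The interval $[t_0,2t_0]$ has length at least $1$, so
\[
D\ge\frac y2\Bigl(\frac y\gamma-1\Bigr)-nH=\frac1{4\eta H}-\frac y2-nH\ge3nH-\frac12 .
\]
This contradicts \eqref{eq:up}.
\end{proof}

Statements (A), (B) and (C) mention only UM reports. The mere possibility of VM reports thus restricts what a mechanism can do on classical inputs.

\subsection{Approximation Ratio on LSW}

\begin{thm}\label{thm:upper}
In every environment with $n\ge3$ bidders, Random Duel has approximation ratio at most
\[
\frac n2\Bigl(1-\sqrt{2/n}\Bigr)^{-2}=\frac n2+O(\sqrt n).
\]
\end{thm}

\begin{proof}
Let $W_i=v_ix_i(o_i)$. A duel between $i$ and $j$ has LSW at least $\max\{W_i,W_j\}$. To see this, suppose that $i$ wins. Then $W_i\ge b_i\ge b_j$, so the LSW is at least $W_i$ and also at least
\[
W_i+v_jx_j(o_i)\ge b_j+v_jx_j(o_i)\ge W_j .
\]

Let $o^*$ be an optimal outcome. All $x_i(\mu^*)$ are positive, and the derivative of $\sum_i\log x_i(\mu)$ at $\mu^*$ in the direction of $o^*$ is nonpositive. This means that $\sum_ix_i(o^*)/x_i(\mu^*)\le n$. So the set
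\[
B=\bigl\{i:x_i(o^*)>\sqrt{n/2}\;x_i(\mu^*)\bigr\}
\]
has at most $\sqrt{2n}=\delta n$ elements. The lottery branch contributes at least
\[
\delta\sum_{i\notin B}v_ix_i(\mu^*)\ge\frac2n\sum_{i\notin B}v_ix_i(o^*)
\]
to the expected LSW. For each $i\in B$, a random pair consists of $i$ and a bidder outside $B$ with probability at least $(n-\delta n)/\binom n2\ge2(1-\delta)/n$. These events are disjoint for different $i\in B$. So the duel branch contributes at least
\[
\frac{2(1-\delta)^2}n\sum_{i\in B}W_i\ge\frac{2(1-\delta)^2}n\sum_{i\in B}v_ix_i(o^*).
\]
Adding the two contributions proves the theorem.
\end{proof}

With two bidders, the first paragraph of this proof shows that the duel is a deterministic truthful $2$-approximation. Our main theorem shows that no such guarantee exists for three or more bidders, and that the leading term in Theorem~\ref{thm:upper} is optimal.

\begin{thm}\label{thm:lower}
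Let $n\ge3$ and $0<a\le1/3$. For all sufficiently small $\eta>0$, the following hold in the carousel \eqref{eq:ctr}, for mechanisms with nonnegative payments.
\begin{itemize}
\item[(i)] Every deterministic truthful mechanism has LSW at most $2a\cdot\OPT$ on some profile.
\item[(ii)] Every universally truthful mechanism has expected LSW at most $(2/n+5a)\cdot\OPT$ on some profile.
\end{itemize}
In both cases the profile can be chosen to contain only UMs.
\end{thm}

\begin{proof}
We let the bidders take turns, in cyclic order, at raising their values far above all the others. Set
\[
T=\lceil1/a\rceil,\qquad L=\lceil Tn^3/a\rceil,\qquad Z=2^L/a,\qquad H=Z^{T+n},
\]
and let $\eta\le1/(16nH^2)$. For $m=1,\dots,T+n-1$, draw $\ell_m$ independently and uniformly from $\{0,\dots,L-1\}$, and put $z_m=2^{\ell_m}Z^m$. Then $1\le z_m\le H$ and $z_{m+1}\ge(2/a)z_m$.

For each \emph{time} $r\in\{n,\dots,T+n-1\}$, define a profile $\theta^r$ of UMs by giving bidder $m\bmod n$ the value $z_m$, for $m=r-n+1,\dots,r$. From now on, integers that name bidders or pages are read modulo $n$. The profile $\theta^r$ arises from $\theta^{r-1}$ by raising the value of bidder $r$ from $z_{r-n}$ to $z_r$.

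Fix a deterministic truthful mechanism $f$. Call time $r$ a \emph{hit} if $f(\theta^r)=r$. At $\theta^r$ we have $\OPT\ge z_r$, and the other values sum to at most $az_r$. If $r$ is not a hit, then bidder $r$ has CTR at most $a$, and so
\begin{equation}\label{eq:miss}
\Wel(f(\theta^r))\le2a\cdot\OPT .
\end{equation}

\emph{Step 1: the values usually avoid the thresholds of $f$.}
Call the vector $z$ \emph{stable} if, in every profile $\theta^r$, doubling the values of any one or two bidders leaves the outcome unchanged.

Fix a time $r$, a bidder $k$, and at most one other bidder whose value has already been doubled. Condition on all values except that of $k$. Her possible values and their doubles form a geometric sequence with $L+1$ terms. There are $n+1$ outcomes, so by monotonicity the outcome changes at most $n$ times along this sequence. Hence doubling her value changes the outcome with probability at most $n/L$. A union bound over the $Tn^2$ choices gives
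\begin{equation}\label{eq:stable}
\Pr[z\text{ is not stable}]\le Tn^3/L\le a .
\end{equation}

\emph{Step 2: if $z$ is stable, there are no three hits $p<q<r$ with $r-p<n$ and $r-q<n/2$.}
Suppose that there are. We apply Lemma~\ref{lem:two} with $i=r$, $j=q$ and
\[
t_0=z_{r-n},\qquad t_1=z_r,\qquad s_0=z_{q-n},\qquad s_1=z_q,
\]
fixing the other bidders as in $\theta^{q-1}$. Then $I=\{q+1,\dots,r\}$ and $J=\{r-n+1,\dots,q\}$. The reports $(t_0^\U,s_0^\U)$ give the profile $\theta^{q-1}$, and $(t_0^\U,s_1^\U)$ give $\theta^q$.

For (A), we show by induction that $f(\theta^m)\in\{p,\dots,m\}$ for $p\le m<q$. This holds for $m=p$ because $p$ is a hit. If $f(\theta^{m-1})=o\in\{p,\dots,m-1\}$, then raising the value of bidder $m$ yields a page that she ranks at least as high as $o$, that is, one in $\{o,\dots,m\}$. Thus $c=f(\theta^{q-1})$ lies in $\{p,\dots,q-1\}\subseteq J\setminus\{q\}$, and stability gives (A).

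Statement (B) follows from stability, because $q$ is a hit.

For (C), start from $\theta^r$, where the outcome is page $r$. For $m=r-1,r-2,\dots,q+1$ in this order, lower the value of bidder $m$ from $z_m$ to $z_{m-n}$. Every profile along the way is coordinatewise at least $\theta^q$, so its outcome is not $\emptyset$. Suppose that the outcome lies in $\{m+1,\dots,r\}$ just before the value of $m$ is lowered, as it does for $m=r-1$. These are exactly the $r-m$ pages that bidder $m$ ranks lowest, so the outcome still lies in this set afterwards. By induction, the final outcome lies in $I$. The final profile is $\theta^q$ with the value of bidder $r$ raised to $z_r$, so (C) holds. This contradicts Lemma~\ref{lem:two}.

\emph{Step 3: deterministic mechanisms.}
By \eqref{eq:stable}, a stable $z$ exists. Since $n\ge3$, Step 2 shows that three consecutive times cannot all be hits. As $T\ge3$, some time is not a hit, and \eqref{eq:miss} proves (i).

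\emph{Step 4: randomized mechanisms.}
Let $z$ be stable, let $N$ be the number of hits, and consider the gaps between consecutive hits. Call a gap \emph{short} if it is less than $n/2$. By Step 2, a short gap and the gap just before it sum to at least $n$. In particular, the earlier of the two is not short. So pairing each short gap with its predecessor gives disjoint pairs, and only the very first gap can be both short and unpaired. The gaps therefore sum to at least $(N-2)n/2$. Their sum is less than $T$, so
\[
N\le2T/n+2 .
\]
Now draw $z$ as above, and draw the time $r$ uniformly. By \eqref{eq:miss} and \eqref{eq:stable},
\[
\mathbb E_{z,r}\left[\frac{\Wel(f(\theta^r))}{\OPT}\right]\le a+\Bigl(\frac2n+\frac2T\Bigr)+2a\le\frac2n+5a .
\]
The distribution of $\theta^r$ has finite support and does not depend on $f$. As in Yao's principle \cite{yao}, the same bound holds after averaging over any distribution of deterministic truthful mechanisms. Some profile in the support then satisfies (ii).
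\end{proof}

Letting $a\to0$ and using Theorem~\ref{thm:upper}, we obtain the worst-case cost of private classes.

\begin{coro}
Let $n\ge3$, and consider mechanisms with nonnegative payments. No finite approximation ratio is attainable by deterministic truthful mechanisms in all $n$-bidder environments. The best ratio attainable by universally truthful mechanisms in all such environments lies between $n/2$ and $n/2+O(\sqrt n)$.
\end{coro}

Part (i) of Theorem~\ref{thm:lower} also shows that in the carousel no truthful mechanism agrees with VCG on all profiles of UMs. So the \emph{robustness} property of \cite{lv} cannot be met there, regardless of welfare on mixed profiles.

One might suspect that the lexicographic preferences of VMs are to blame, but a much milder departure from quasi-linearity is enough. For $\epsilon>0$, an \emph{$\epsilon$-constrained} bidder with parameter $v$ values a click at $(1+\epsilon)v$. She maximizes her profit $(1+\epsilon)vx-P$ subject to $P\le vx$, which says that her profit is at least $\epsilon$ times her payment. Truthfulness for her means that the true report meets this constraint, and that no report meeting it strictly gives more profit.

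\begin{coro}\label{cor:roi}
Let $\epsilon>0$, and suppose that each bidder is privately either a UM or $\epsilon$-constrained. Then Theorem~\ref{thm:lower} continues to hold, provided that also $a<\epsilon/(1+\epsilon)$.
\end{coro}

\begin{proof}
We use the observation of \cite{wcnt} that ROI-constrained bidders act like VMs when CTRs are far apart. Take $\eta\le a$, so that any two CTRs $x<x'$ in the carousel satisfy $x\le ax'$. Suppose that the true report of an $\epsilon$-constrained bidder gives her $x$, and another report gives $x'>x$ at a payment $P'<vx'$. The profit from the second report exceeds
\[
\epsilon vx'>(1+\epsilon)v\,ax'\ge(1+\epsilon)vx,
\]
and the last quantity is at least her truthful profit. This contradicts truthfulness. So, reading an $\epsilon$-constrained report with parameter $v$ as $v^\V$, the mechanism satisfies IR, (U) and (V1). Together with nonnegative payments, these are the only properties used in the proof of Theorem~\ref{thm:lower}.
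\end{proof}

\section{Related Work}

The model with private classes is due to Lv et al.\ \cite{lv}. To our knowledge, their bound of $5/4$ for robust mechanisms is the only earlier welfare lower bound in this model. Position auctions are a special case of unit-demand markets, where minimum competitive prices give truthful mechanisms for broad families of non-quasi-linear preferences \cite{dg,ampp,kms}. Theorem~\ref{thm:lower} shows that a constraint on the allowed assignments can destroy this approach, even approximately. Jiang and Skoulakis \cite{js} study the revenue of anonymous pricing with mixed bidders. Lu, Xu and Zhang \cite{lxz} give constant approximations for value maximizers with private constraints in single-item and unit-demand markets.

When the form of each bidder's objective is public, single-parameter environments are well understood. Up to ties, every monotone allocation rule is implementable for UMs \cite{myerson}, for VMs \cite{wcn,wcnt}, and for profit maximizers with public ex post ROI constraints \cite{lbzw}. Lemma~\ref{lem:one} comes from requiring the payment rules of the first two results to describe the same menu.

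The closest impossibility result is that of Ma, Meir and Parkes \cite{mmp}. They consider deterministic, onto, individually rational mechanisms without subsidies, over at least three outcomes. They show that adding a single ``non-parallel'' type to each agent's quasi-linear domain leaves only fixed-price dictatorships. Their proof goes through Roberts' theorem \cite{roberts}, and it needs each agent's values for the different outcomes to be unrestricted. That route is unavailable here. Our bidders have one private number and one private bit, their rankings of the outcomes are public, and either class alone admits every monotone rule. Our result also covers universally truthful randomization and gives the asymptotically exact welfare loss. Other negative results for value maximizers \cite{fb,wcnt} rely on multi-dimensional valuations, and the impossibility of \cite{dln} for private budgets concerns exact Pareto optimality.

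Random Duel mixes a fair lottery with the favorite outcomes of individual agents. This idea is borrowed from work on distortion in voting \cite{ekps}.

\section{Conclusion}

Utility maximizers and value maximizers each admit an optimal truthful mechanism in every single-parameter environment, and so does any publicly known mixture of the two. We have shown that when the class is private and bidders cannot be paid, deterministic mechanisms have no general guarantee, and the best universally truthful guarantee is asymptotically $n/2$.

The ban on paying bidders is needed for our hard instance. With subsidies, one can give a VM the score $v$ and a UM the score $(1-a)v$, put the highest score on top, and charge the second-highest score. Paying the bidder in slot $e\ge1$ a fraction $(a-y_e)/(1-a)$ of the winning score makes this rule truthful in the carousel. We do not know the best ratio over all environments when subsidies are allowed, or when bidders evaluate both their objectives and their constraints in expectation. It also remains open to characterize the constraints on assignments under which a constant ratio is possible.

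\end{document}
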